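# Bayes, Bootstrap, Overidentification: Finite-Sample Coverage under Bounded Linear Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Dirichlet process posterior of a scalar mean, conditioned on $m-1$ further restrictions stating that given functions have mean zero. The observations are independent and lie in a known ball, and the base measure ranges over all probabilities on a ball three times larger. For each level $\alpha<1/2$, a prior precision $n_0\ge C_\alpha m$ makes the extreme posterior quantiles valid confidence bounds, for every sample size and every sampling distribution in the model. The order $m$ cannot be reduced. For fixed $m$, fixed $n_0$ and a fixed i.i.d. distribution with nonsingular covariance, the bounds are asymptotically efficient. In that setting $n_0>m$ gives the nominal coverage in all sufficiently large samples without enlarging the ball, whereas $n_0<m$ can fail. The finite-sample result rests on an exact identity between the Bayesian bootstrap and empirical likelihood.

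Key words: Dirichlet process, Bayesian bootstrap, overidentified moment conditions, finite-sample coverage, empirical likelihood.

AMS classification: primary 62G15; secondary 62F15, 62G09, 60G57.

## 1 Introduction

We study a model with three ingredients.

- The observations $x_i=(y_i,g_i)\in\mathbb R\times\mathbb R^{m-1}$, $i=1,\dots,n$, are independent and bounded. They may be known transformations of the original data.

- A scalar parameter $\theta$ satisfies the $m$ moment conditions
$$E(y_i)=\theta,\qquad E(g_i)=0. \tag{1.1}$$
The model is overidentified when $m>1$.

- Inference uses a Dirichlet process $\mathcal Di(n_0,P_0)$, with precision $n_0$ and base measure $P_0$, conditioned on the restrictions $\int g\,dP=0$.

Florens and Rolin (1994) treated just identified moment equations with the Dirichlet process. They showed that the supposedly non informative choice $n_0=0$, which gives the Bayesian bootstrap, carries information of its own. They postponed overidentification, because a Dirichlet trajectory does not satisfy the additional restrictions. We take up the two questions together: how large a family of Dirichlet priors must be admitted before the conclusions of the conditioned posterior are correct in repeated samples?

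We obtain the following answers.

i) Let the data lie in a ball $B$, and let $P_0$ range over the probabilities on $3B$. For $\alpha<1/2$ and $n_0\ge C_\alpha m$, the smallest posterior $\alpha$-quantile is a lower confidence bound of level $1-\alpha$ **at every sample size**. The constant depends on $\alpha$ alone. The restrictions may be collinear, may concern rare events, and may outnumber the observations. The order $m$ is necessary.

ii) Fix $m$, $n_0$ and a bounded i.i.d. distribution with nonsingular covariance. Then the bounds attain the semiparametric efficiency bound. If $P_0$ ranges over a compact set containing the support, any $n_0>m$ gives the nominal coverage for all large $n$. No smaller threshold has this property.

iii) When the sample spans the space in the sense of Proposition 3.1, the logarithmic gradient of the unnormalized Bayesian bootstrap density is exactly an empirical likelihood multiplier. The multiplier is computed after deleting a total mass of $m$ observations.

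For $m=1$, a sharper form of i) is the theorem of Vlassis and Thomas (2026). To our knowledge, no guarantee of this kind was available for a Dirichlet posterior conditioned on overidentifying restrictions. Our constant $C_\alpha$ is too large for practical use. Statement ii) suggests that $n_0=m$ works at every sample size and every level, but we have not proved this.

Section 2 defines the model, and Section 3 gives the representations we use. The coverage theorems are in Section 4 and examples are in Section 5. The appendix contains the main proofs.

## 2 The conditioned Dirichlet model

### 2.1 The posterior distribution

Under the prior $\mathcal Di(n_0,P_0)$, the posterior of $P$ is the Dirichlet process with parameter measure
$$\nu=n_0P_0+\sum_{i=1}^n\delta_{x_i}$$
(Ferguson (1973)). All base measures in this paper have bounded support.

Write $e=(1,0,\dots,0)'$, so that (1.1) reads $E(x_i)=\theta e$. Call $P_0$ *regular* for the sample if the posterior law of $\int x\,dP$ has a continuous density $\mu$ on $\mathbb R^m$ which does not vanish identically on the line $\mathbb Re$. For regular $P_0$, condition the posterior on $|\int g\,dP|\le\epsilon$ and let $\epsilon\to0$. The distribution function of $\int y\,dP$ then converges to
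$$F(t\mid P_0)=\frac{\int_{-\infty}^t\mu(re)\,dr}{\int_{-\infty}^{\infty}\mu(re)\,dr}. \tag{2.1}$$
When the conditioning events have positive prior probability, they can equally be imposed on the prior. We call (2.1) the *conditioned posterior*.

For $n_0=0$ this is essentially the constrained Pólya posterior of Lazar, Meeden and Nelson (2008). Bornn, Shephard and Solgi (2019) study priors on the set defined by moment conditions when the support is finite. Other Bayesian treatments of overidentification are due to Chamberlain and Imbens (2003), Schennach (2005), Chib, Shin and Simoni (2018), Florens and Simoni (2021), and Li, Kankanala and Ročková (2026). The frequentist coverage results in this literature are asymptotic.

### 2.2 Low informative specifications

Instead of letting $n_0$ vanish, we keep it fixed and leave $P_0$ unspecified. This idea is due to Walley (1996); see also Benavoli, Mangili, Ruggeri and Zaffalon (2015). Given a compact set $\mathcal X\subset\mathbb R^m$, define
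$$L_\alpha=\inf\{t:\ F(t\mid P_0)\ge\alpha\ \text{ for some regular }P_0\text{ carried by }\mathcal X\}. \tag{2.2}$$
The upper bound $U_\alpha$ is defined symmetrically, by reversing the first coordinate. The interval $[L_\alpha,U_\alpha]$ has probability at least $1-2\alpha$ under every conditioned posterior in the family. Sampling probabilities involving these bounds may be read as outer probabilities.

If $m=1$, $n_0=1$ and $\mathcal X=[0,1]$, the extreme base measure is $\delta_0$. Apart from degenerate samples, $L_\alpha$ is then the bound of Gaffke (2005), also studied by Learned-Miller and Thomas (2019). Its validity remained a conjecture until Vlassis and Thomas (2026). Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) study its efficiency. Our proofs do not use these results.

Some restriction on the tails is unavoidable (Bahadur and Savage (1956)). Valid and efficient intervals under (1.1) can also be built by fitting a regression on a small pilot sample and applying Gaffke's bound to the remaining residuals. Such intervals depend on the split and give no information about the posterior, which is our subject.

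## 3 Representations of the conditioned posterior

### 3.1 The Gamma representation

Let $\Gamma$ be a Gamma process with shape measure $\nu$ and total mass $\bar\Gamma$. Then $\Gamma/\bar\Gamma$ is the posterior Dirichlet process, and it is independent of $\bar\Gamma$. For a given $t$, put
$$T=\int(x-te)\,d\Gamma .$$
Each unit mass of $\nu$ contributes an independent standard exponential weight to $T$.

If $P_0$ is regular and $n+n_0>m$, then $T$ has the continuous density $\tau(w)=E[\bar\Gamma^{-m}\mu(te+w/\bar\Gamma)]$. Integrating along the line gives
$$F(t\mid P_0)=\frac{\int_{-\infty}^0\tau(re)\,dr}{\int_{-\infty}^{\infty}\tau(re)\,dr}. \tag{3.1}$$

The density $\mu$ exists and is continuous whenever $\nu$ dominates a sum of $2m+2$ unit masses forming two affine bases. Indeed, $(T,\bar\Gamma)$ is then the sum of two independent vectors with square integrable densities and an independent remainder. It therefore has a continuous density, and so does $T/\bar\Gamma$, which is independent of $\bar\Gamma$.

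### 3.2 The bootstrap score and empirical likelihood

**Proposition 3.1** *Let the list $X_1,\dots,X_N\in\mathbb R^m$ contain each vector of some basis, and its negative, at least three times. Let $\tau$ be the density of $\sum_jE_jX_j$, where the $E_j$ are independent standard exponentials. Then $\tau$ is positive and continuously differentiable.*

*For $w\in\mathbb R^m$, put $\eta=\nabla\log\tau(w)$. Then $1+\eta'X_j>0$ for all $j$, and there are numbers $h_j\in[0,1]$ such that*
$$\sum_{j=1}^N\frac{(1-h_j)X_j}{1+\eta'X_j}=w,\qquad \sum_{j=1}^Nh_j=m. \tag{3.2}$$
■

With $w=0$ and all $h_j=0$, the first equation defines the empirical likelihood multiplier (Owen (2001)). That the two methods are close is familiar from saddlepoint approximation, and Barvinok and Rudelson (2024) give a related comparison for volumes of polytopes. Identity (3.2) has no remainder, however ill conditioned the sample may be.## 4 Coverage of the posterior bounds

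Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Write $\bar\Phi=1-\Phi$ and $z=\Phi^{-1}(1-\alpha)$.

### 4.1 Finite samples

**Theorem 4.1** *For every $\alpha\in(0,1/2)$ there is a finite constant $C_\alpha$ with the following property.*

*Let $m,n\ge1$, and let $B$ be the closed unit ball of any norm on $\mathbb R^m$. Let $x_1,\dots,x_n$ be independent, take values in $B$, and satisfy (1.1). If $\mathcal X\supset3B$ and $n_0\ge C_\alpha m$, then*
$$\Pr(L_\alpha>\theta)\le\alpha,\qquad \Pr(U_\alpha<\theta)\le\alpha .$$
■

The observations need not be identically distributed. The vector $\sum g_i$ may be far from normal, and the conditioning may change the bootstrap weights drastically.

The proof exhibits one base measure, depending on the sampling distributions, whose posterior quantile is valid. Proposition 3.1 compares the corresponding posterior with a Gamma law in likelihood ratio order. The effect of all the restrictions is confined to one random shift, which a leave-one-out argument shows to be worth $O(m)$ observations.

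### 4.2 Large samples

Suppose now that the $x_i$ are i.i.d. with nonsingular covariance. Put
$$\Omega=E(gg'),\qquad \beta=\Omega^{-1}E(gy),\qquad \sigma^2=V(y-\beta'g),\qquad \varepsilon(x)=\frac{y-\theta-\beta'g}{\sigma}.$$
The number $\sigma^2$ is the efficiency bound for $\theta$ (Chamberlain (1987)). Let $d_{\mathcal X}=\max_{\mathcal X}(-\varepsilon)$. Let $\Delta$ be the maximal span of the law of $\varepsilon$, with $\Delta=0$ if this law is not a lattice law.

**Theorem 4.2** *Fix $m$, $n_0\ge0$, $\alpha\in(0,1/2)$ and a compact set $\mathcal X$. Let the $x_i$ be i.i.d. from a fixed distribution on $\mathcal X$ which satisfies (1.1) and has nonsingular covariance. Then:*

*i) $L_\alpha=\bar y-\beta'\bar g-z\sigma/\sqrt n+o_p(n^{-1/2})$.*

*ii) Every limit point of $\sqrt n\,[\Pr(L_\alpha>\theta)-\alpha]/\varphi(z)$ lies within $\Delta/2$ of*
$$-n_0d_{\mathcal X}-E(\varepsilon\,g'\Omega^{-1}g)-\tfrac12E(\varepsilon^3). \tag{4.1}$$

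*iii) If $n_0>m$, then $\Pr(L_\alpha>\theta)<\alpha$ for all sufficiently large $n$.*

*The symmetric statements hold for $U_\alpha$.* ■

Part i) applies to the priors of Theorem 4.1, so finite-sample validity costs nothing at first order.

Formula (4.1) explains the threshold $m$. The middle term is a bias caused by the restrictions, and $m-1$ prior observations always offset it. One further prior observation offsets skewness and discreteness.

## 5 Examples

### 5.1 The precision cannot be reduced

**Proposition 5.1** *Let $B=[-1,1]^m$ and $\alpha\in(0,1/2)$. There is a distribution on $B$, satisfying (1.1) and having nonsingular covariance, for which $\Pr(L_\alpha>\theta)>\alpha$ for infinitely many $n$ in each of the following cases:*

- *$\mathcal X=B$ and $n_0<m$;*
- *$\mathcal X=3B$ and $n_0<m/3$.* ■

The distribution is as follows. The variable $y$ equals $\pm1$ with equal probabilities. If $y=1$, then $g=0$. If $y=-1$, then $g$ is uniform on $\{-1,1\}^{m-1}$.

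The restrictions are true and bring no gain in efficiency. Nevertheless, each of them moves the posterior as though one observation with $y=-1$ had been erased. The choice $n_0=0$ has nothing with which to offset this. The example adds an overidentified case to the pathologies described by Florens and Rolin (1994).

### 5.2 Linear moment models and regression adjustment

Consider a model $E\,k(x)=A\vartheta$, where $k$ is bounded and $A$ is known and has full column rank. For any linear combination of the coordinates of $\vartheta$, this reduces to (1.1). Take for $y$ an unbiased linear form in $k$, and for $g$ a basis of the linear forms annihilating $A$. Then $m-1$ is the number of overidentifying restrictions, whatever the dimension of $\vartheta$.

As a second case, let a treatment $D\in\{0,1\}$ be assigned by a fair coin to independently sampled units. Let the outcome be $O\in[0,1]$ and the covariates $w\in[-1,1]^{m-1}$. With
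$$y=(2D-1)(2O-1),\qquad g=(2D-1)w,$$
the parameter $\theta$ is the average treatment effect. Theorem 4.1 gives a regression-adjusted credible interval with guaranteed coverage for any number of covariates.

## APPENDIX: Properties of conditioned Dirichlet processes

### 1. The score identity

**Proof of Proposition 3.1:** Let $\tau_j^-$ and $\tau_j^+$ be the densities obtained by deleting and by duplicating $X_j$.

Three copies of a basis give a linear image of a product of Gamma(3) densities. This is a $C^1$ function, bounded together with its gradient. One copy of a basis and of its negative gives an everywhere positive density. Convolution preserves both properties, so $\tau$ and $\tau_j^\pm$ are positive and $C^1$.

We have
$$\tau(w)=\int_0^\infty\tau_j^-(w-rX_j)e^{-r}dr,\qquad \tau_j^+(w)=\int_0^\infty\tau(w-rX_j)e^{-r}dr .$$
Integration by parts gives
$$\tau+X_j'\nabla\tau=\tau_j^-,\qquad \tau_j^++X_j'\nabla\tau_j^+=\tau .$$
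The first equality shows that $1+\eta'X_j>0$.

A size-biased exponential variable is the sum of two independent exponentials. Hence
$$w\,\tau(w)=\sum_jX_j\tau_j^+(w).$$
These relations are versions of the classical spline recurrences (Dahmen (1980)). Put $w_j=\tau_j^+(w)/\tau(w)$. The last identity and its divergence give
$$\sum_jw_jX_j=w,\qquad \sum_j(1-w_j)=m+\eta'w. \tag{A.1}$$

By Prékopa's theorem $\tau$ is log-concave, so $\tau(w-rX_j)\le\tau(w)e^{-r\eta'X_j}$. Therefore $w_j\le(1+\eta'X_j)^{-1}$. The numbers $h_j=1-w_j(1+\eta'X_j)$ thus lie in $[0,1]$, and (A.1) gives (3.2). ■

### 2. Coverage in finite samples

Put $X_i=x_i-\theta e$ for $i\le n$, and $K=2B$. Since $\theta e\in B$, the $X_i$ are centered, lie in $K$, and $\theta e+K\subset\mathcal X$. Let $s$ be a positive integer, to be chosen at the end. In this part $C$ denotes absolute constants.

**Lemma A.1** *There are nonrandom vectors $X_{n+1},\dots,X_N\in K$, with $N-n=640m+321s$, a vector $a_0\in K$, and a vector $v$ with $v'e=1$, having the following properties. With $R=\sum_{j>n}X_jX_j'$ and $b=\max_{a\in K}v'a>0$:*

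*a) the negative of each added vector is also an added vector, and the added vectors satisfy the hypothesis of Proposition 3.1;*

*b) $a'R^{-1}a\le1/320$ for all $a\in K$, and $R\ge321s\,a_0a_0'$;*

*c) $\sum_{j>n}X_j=sa_0$ and $v'a_0=-b$;*

*d) $\big(R+\sum_{i\le n}E\,X_iX_i'\big)v=\sigma_*^2e$ for some $\sigma_*>0$.* ■

**Proof:** We first use the exchange argument of optimal design (Fedorov (1972)). Choose $a_1,\dots,a_{2m}\in K$ to maximize the determinant of $A=\sum_ja_ja_j'$. Replacing $a_j$ by any $a\in K$ cannot increase the determinant, so
$$(1+a'A^{-1}a)(1-a_j'A^{-1}a_j)+(a'A^{-1}a_j)^2\le1 .$$
Summing over $j$ gives $a'A^{-1}a\le m/(m+1)$.

Put $A_1=320A+\sum_{i\le n}E\,X_iX_i'$. Subject to $v'e=1$, let $v$ minimize the convex function
$$v'A_1v+321s\big(\max_{a\in K}v'a\big)^2 .$$
The subgradients of the maximum are the points of $K$ at which it is attained. By symmetry of $K$, there is therefore an $a_0\in K$ with $v'a_0=-b$ such that $(A_1+321s\,a_0a_0')v$ is a multiple of $e$. Multiplying by $v'$ shows that the multiple is positive.

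Now take $160$ copies of each of $\pm a_1,\dots,\pm a_{2m}$, together with $161s$ copies of $a_0$ and $160s$ copies of $-a_0$. ■

For $n_0\ge N-n$, define the base measure by
$$n_0P_0=\sum_{j>n}\delta_{\theta e+X_j}+(n_0-N+n)\,\delta_{\theta e}. \tag{A.2}$$
At $t=\theta$, the variable $T$ of Section 3.1 is $\sum_{j\le N}E_jX_j$. By Section 3.1 and the positivity of its density $\tau$, this $P_0$ is regular for every sample.

Write $\epsilon_j=v'X_j$, so that $|\epsilon_j|\le b$. Put $S=\sum_{i\le n}\epsilon_i$ and $\sigma_n^2=V(S)$. Properties b), c) and d) imply
$$\sigma_*^2\ge\sigma_n^2+321s\,b^2. \tag{A.3}$$

Let $H(u)=\sqrt{1+u^2}-1$. It satisfies $0.4\min(u^2,|u|)\le H(u)\le|u|$. For $i\le n$, set
$$c_i=E(\epsilon_iX_i)/b\in K,\qquad V_i=(2-\epsilon_i/b)X_i+c_i,\qquad \ell_i(\eta)=\eta'V_i-H(\eta'X_i).$$
Note that $E(V_i)=0$. The random shift mentioned in Section 4.1 is
$$G=\max_\eta\Big\{\sum_{i\le n}\ell_i(\eta)-\tfrac14\eta'R\eta\Big\}\ge0. \tag{A.4}$$

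**Lemma A.2** *For every sample and every $r\in\mathbb R$,*
$$(\sigma_*^2+2br)\,\frac{d}{dr}\log\tau(re)\le S+b\,(G+7m-s/2)-r .$$
■

**Proof:** Apply Proposition 3.1 at $w=re$. Write $u_j=\eta'X_j>-1$ and $w_j=(1-h_j)/(1+u_j)$. The derivative to be bounded is $\eta_1=\eta'e$.

Define
$$\rho_j=w_j-1+u_j+3h_j=(1-h_j)\frac{u_j^2}{1+u_j}+h_j(2+u_j).$$
For $u>-1$, both $u^2/(1+u)$ and $2+u$ are at least $H(u)$. Hence $\rho_j\ge H(u_j)\ge0$. By (A.1),
$$J:=\sum_j\rho_j=\sum_ju_j-r\eta_1+2m .$$

Multiplying (3.2) by $v'$ gives
$$r=\sum_j\epsilon_j(1-u_j+\rho_j-3h_j)\le S-sb-\sum_j\epsilon_ju_j+b(J+3m).$$
By property d),
$$\sum_j\epsilon_ju_j=\sigma_*^2\eta_1+\eta'\sum_{i\le n}(\epsilon_iX_i-bc_i).$$
Now use $J\le2J-\sum_jH(u_j)$ and substitute the value of $J$ on the right. We obtain
$$(\sigma_*^2+2br)\eta_1\le S-r+b\Big\{7m-s+\sum_{i\le n}\ell_i(\eta)+2s\,\eta'a_0-\sum_{j>n}H(u_j)\Big\}.$$

For $j>n$, property a) gives $|u_j|<1$. Therefore
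$$\sum_{j>n}H(u_j)\ge0.4\,\eta'R\eta\ge\tfrac14\eta'R\eta+48s(\eta'a_0)^2 .$$
Since $2su-48su^2\le s/2$ for all $u$, the lemma follows from (A.4). ■

Let $G_i$ be defined by (A.4) with the term $\ell_i$ omitted. It is independent of $X_i$. When $\sigma_n\ge b$, put
$$\delta=b/\sigma_n\le1,\qquad \xi_i=\epsilon_i/\sigma_n,\qquad \omega_i=(E\xi_i^2)^{1/2}.$$
The next lemma uses the average stability method of learning theory, as in Koren and Levy (2015).

**Lemma A.3** *We have $E(G)\le720m$. If $\sigma_n\ge b$, then also*
$$\sum_{i\le n}E\big[(|\xi_i|+\omega_i)\,|G-G_i|\big]\le Cm .$$
■

**Proof:** All sums are over $i\le n$. Let $\hat\eta$ and $\hat\eta_i$ be the maximizers defining $G$ and $G_i$. Put $D_i=\hat\eta-\hat\eta_i$ and, in this proof, $u_i=\hat\eta'X_i$. The first order condition gives
$$\Xi:=\hat\eta'\sum_iV_i=\sum_iu_iH'(u_i)+\tfrac12\hat\eta'R\hat\eta .$$
Consequently
$$G\le\Xi,\qquad \sum_iH(u_i)\le\Xi,\qquad \#\{i:|u_i|>1\}\le2\Xi. \tag{A.5}$$
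All these variables are bounded for fixed $n$.

*Stability.* Let $\bar M_i$ be the negative Hessian of the objective without $\ell_i$, averaged over the segment $[\hat\eta_i,\hat\eta]$. Then $\bar M_i\ge R/2$ and
$$\bar M_iD_i=V_i-H'(u_i)X_i\in5K .$$
Property b) and the Cauchy–Schwarz inequality give $|a'D_i|\le1/32$ for all $a\in K$. Since $|(\log H'')'|\le3/2$, each $H''(\eta'X_j)$ varies by a factor less than $2$ along the segment.

Let $M_i$ be the negative Hessian of the same objective at $\hat\eta_i$. It is independent of $X_i$. Let $M$ be the negative Hessian of the full objective at $\hat\eta$. The preceding bound gives
$$\bar M_i\ge M_i/2,\qquad M\le2M_i+X_iX_i'\le3M_i .$$

Put $k_i=X_i'M_i^{-1}X_i\le1/160$. By Jensen's inequality, $E(c_i'M_i^{-1}c_i)\le E(k_i)$. The coefficients of $X_i$ in $V_i$ and in $\bar M_iD_i$ have absolute values at most $3$ and $4$. The Cauchy–Schwarz and Minkowski inequalities then yield
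$$E|V_i'D_i|\le40E(k_i),\qquad E|X_i'D_i|\le10E(k_i). \tag{A.6}$$

*The trace bound.* We have $\sum_iH''(u_i)X_i'M^{-1}X_i\le m$, and $H''\ge1/3$ on $[-1,1]$. Treating the indices with $|u_i|>1$ by (A.5), we get
$$\sum_ik_i\le9m+\Xi/80 .$$
On the other hand $E(V_i'\hat\eta_i)=0$, so
$$E(\Xi)=\sum_iE(V_i'D_i)\le40\sum_iE(k_i).$$
Together these inequalities give $E(\Xi)\le720m$ and $\sum_iE(k_i)\le18m$. This proves the first assertion.

*The increments.* By optimality, $\ell_i(\hat\eta_i)\le G-G_i\le\ell_i(\hat\eta)$. Put $\tilde u_i=\hat\eta_i'X_i$, and let $E_{(i)}$ denote integration over $X_i$ alone. Then
$$|G-G_i|\le4|\tilde u_i|+E_{(i)}|\tilde u_i|+|V_i'D_i|+|X_i'D_i|. \tag{A.7}$$

Let $\gamma_i=|\xi_i|+\omega_i$. We have $\gamma_i\le2$ and $\sum_iE\gamma_i^2\le4$. By independence,
$$E\big(\gamma_iE_{(i)}|\tilde u_i|\big)\le2\omega_iE|\tilde u_i|\le2E(\gamma_i|\tilde u_i|).$$
Moreover,
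$$\gamma_i|\tilde u_i|\le\gamma_i|u_i|+2|X_i'D_i|\le\gamma_i^2+5H(u_i)+2|X_i'D_i| .$$
Multiply (A.7) by $\gamma_i$, take expectations and sum. The second assertion follows from (A.5) and (A.6). ■

The following lemma is a one-sided instance of Stein's method for nonlinear statistics (compare Chen and Shao (2007)).

**Lemma A.4** *There is an absolute constant $C_0\ge1$ such that, if $\sigma_n\ge b$, then for all $t\in\mathbb R$,*
$$\Pr\big(S+bG\ge t\sigma_n+3b\big)\le\bar\Phi(t)+C_0m\delta .$$
■

**Proof:** Let $\chi$ equal $0$ to the left of $t$, equal $1$ to the right of $t+\delta$, and be linear in between. Let $\bar\chi\le\bar\Phi(t)$ be its standard normal expectation. The bounded solution of $f'(u)-uf(u)=\chi(u)-\bar\chi$ satisfies
$$\|f\|_\infty\le2,\qquad \|f'\|_\infty\le2,\qquad \|f''\|_\infty\le2/\delta$$
(Chen, Goldstein and Shao (2011), Lemma 2.4).

Put $W=\sum_i\xi_i$, $Y=W+\delta G$ and $Y_i=W-\xi_i+\delta G_i$. Let $\xi_i^*$ be independent of the sample and have the zero-biased law of $\xi_i$. This means that $E[\xi_ik(\xi_i)]=\omega_i^2E\,k'(\xi_i^*)$ for Lipschitz functions $k$, and it implies $|\xi_i^*|\le\delta$. Since $Y_i$ is independent of $\xi_i$,
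$$E[\xi_if(Y_i+\xi_i)]=\omega_i^2E\,f'(Y_i+\xi_i^*).$$

Replace $G_i$ by $G$ on both sides. As $\omega_i\le\delta$, the error is at most $2\delta E[(|\xi_i|+\omega_i)|G-G_i|]$. By Lemma A.3,
$$E[Wf(Y)]\ge\sum_i\omega_i^2E\,f'(Y+\xi_i^*-\xi_i)-Cm\delta .$$

For $|u|\le2\delta$, the differential equation and the monotonicity of $\chi$ give
$$f'(Y+u)\ge Yf(Y)+\chi(Y-2\delta)-\bar\chi-4\delta(1+|Y|).$$
Finally, $\sum_i\omega_i^2=1$, $E|Y-W|\le720m\delta$ and $E|Y|\le Cm$. It follows that $E\chi(Y-2\delta)\le\bar\chi+Cm\delta$, which implies the lemma. ■

**Proof of Theorem 4.1:** We use the base measure (A.2). Put
$$c=\frac1{\varphi(z+1)},\qquad \Lambda=\frac{\sigma_*^2}{4b^2},\qquad S^*=S+b(G+7m-s/2).$$
Suppose $s\ge c^2$. Then $\Lambda\ge c^2$ by (A.3), and the integer $j=\lfloor\Lambda+z\sqrt\Lambda-c\rfloor$ is positive.

*Posterior comparison.* Change the variable $r$ in (3.1) to $u=\Lambda+r/(2b)$, and let $p(u)$ be the resulting probability density. Lemma A.2 becomes
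$$(\log p)'(u)\le\frac{\Lambda+S^*/(2b)}{u}-1,\qquad u>0 .$$

Suppose that $S^*\le z\sigma_*-2(c+2)b$. The numerator is then at most $j-1$, so $p(u)/(u^{j-1}e^{-u})$ is nonincreasing on $(0,\infty)$. Any mass of $p$ on $u\le0$ only increases the probability of $u\le\Lambda$. Hence
$$F(\theta\mid P_0)\ge\Pr\{\mathrm{Gamma}(j)\le\Lambda\}=\Pr\{\mathrm{Poisson}(\Lambda)\ge j\}.$$
By the Berry–Esseen inequality for the Poisson law, the right side is at least
$$\bar\Phi\big(z-c/\sqrt\Lambda\big)-1/\sqrt\Lambda\ge\alpha ,$$
where we used $\varphi\ge1/c$ on $[z-1,z+1]$. Thus $L_\alpha\le\theta$.

Since $z>0$ and $\sigma_*\ge\sigma_n$, we have shown that
$$\{L_\alpha>\theta\}\subset\{S+bG>z\sigma_n+\kappa b\},\qquad \kappa=s/2-7m-2c-4. \tag{A.8}$$

*Sampling probability.* Choose the smallest integer $s\ge c^2$ for which $\kappa\ge(C_0c+720)m/\alpha$. There are two cases.

If $\sigma_n<C_0cmb$, Markov's inequality and Lemma A.3 bound the probability of the right side of (A.8) by
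$$\frac{\sigma_n+720mb}{\kappa b}\le\alpha .$$

If $\sigma_n\ge C_0cmb$, then $C_0cm\delta\le1$. As $\kappa\ge C_0cm+3$, Lemma A.4 bounds the same probability by
$$\bar\Phi(z+C_0cm\delta)+C_0m\delta\le\alpha .$$

The precision required in (A.2) is $640m+321s$, which is at most $C_\alpha m$ for a constant depending only on $\alpha$. Reversing the first coordinate gives the statement for $U_\alpha$. ■

### 3. Coverage in large samples

We now work under the assumptions of Theorem 4.2. After a linear change of $g$, we may suppose $\Omega=I$. Put $\varepsilon_i=\varepsilon(x_i)$, $\kappa_3=E\varepsilon^3$ and $M=E(\varepsilon gg')$. Define
$$W=n^{-1/2}\sum_i\varepsilon_i,\qquad Z=(Z_1,Z_2,Z_3)=n^{-1/2}\sum_i(g_i,\ \varepsilon_ig_i,\ \varepsilon_i^2-1),$$
$$Q(Z)=-n_0d_{\mathcal X}-Z_1'Z_2+Z_1'MZ_1-z\big(\tfrac12Z_3-Z_1'E(\varepsilon^2g)\big)+\tfrac13\kappa_3(z^2-1)-\operatorname{tr}M .$$

**Lemma A.5** *There are events $A_n$, with $\Pr(A_n^c)=o(1/n)$, on which $L_\alpha=\theta+\sigma(W-z+o(1))/\sqrt n$ uniformly. For every $\gamma>0$ and all large $n$, the following inclusions hold on $A_n$:*
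$$\Big\{W+\frac{Q(Z)-\gamma}{\sqrt n}\ge z\Big\}\subset\{L_\alpha>\theta\}\subset\Big\{W+\frac{Q(Z)+\gamma}{\sqrt n}\ge z\Big\}.$$
■

**Proof:** Let $A_n$ be the event that all sample moments of $(\varepsilon,g)$ of order at most three are within $n^{-1/2}\log n$ of their expectations. Hoeffding's inequality bounds $\Pr(A_n^c)$ as required. All estimates below are uniform on $A_n$ and in $P_0$. We write $r_n$ for terms of order $n^{-1}$ times a power of $\log n$.

For large $n$, the sample covariance remains nonsingular after any $m+1$ points are removed. The sample therefore contains two disjoint affine bases, and $\mu$ is continuous.

*Tilting.* At $t=\theta$, the ratio (3.1) is unchanged by using the coordinates $(\varepsilon,g)$. It is also unchanged by exponential tilting of $T$ in its last $m-1$ coordinates. We may therefore replace $T$ by
$$\tilde T=n^{-1/2}\int\frac{(\varepsilon,g)}{1+\bar g'g}\,d\Gamma .$$

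The $k$th cumulant of $\int f\,d\Gamma$ is $(k-1)!\int f^{\otimes k}d\nu$. Expanding the denominator shows that the first coordinate of $\tilde T$ has mean and variance
$$\mu_1=W+n^{-1/2}\Big(n_0\int\varepsilon\,dP_0-Z_1'Z_2+Z_1'MZ_1\Big)+r_n,$$
$$\sigma_1^2=1+n^{-1/2}\big(Z_3-2Z_1'E(\varepsilon^2g)\big)+r_n .$$
The other means are $O(n^{-1/2}\log^2n)$. The covariance matrix is $I+O(n^{-1/2}\log n)$. The third cumulant is $2n^{-1/2}E(\varepsilon,g)^{\otimes3}+r_n$.

*Local expansion.* The summands are bounded and their second moment matrix is close to $I$. Concavity of the logarithm therefore bounds the modulus of the characteristic function of $\tilde T$ by $(1+c_1|\zeta|^2/n)^{-c_2n}$, for some $c_1,c_2>0$. So the region $|\zeta|>n^{1/8}$ is negligible in Fourier inversion, for this function and for its first two derivatives.

On $|\zeta|\le n^{1/8}$, apply Taylor's formula to the logarithm. The centered characteristic function and its first two derivatives agree with their one-term Edgeworth approximations up to $O(n^{-1}e^{-|\zeta|^2/4})$. By inversion, the one-term expansion of the density at $w$ has error $O\big(n^{-1}(1+|w-E\tilde T|^2)^{-1}\big)$.

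Restrict this expansion to the first axis, and standardize by $\mu_1$ and $\sigma_1$. The integral along the axis is bounded away from zero, so every $P_0$ is regular. Up to an $L^1$ error $r_n$, the normalized restriction is
$$\varphi(u)\Big[1+n^{-1/2}\big(\tfrac13\kappa_3(u^3-3u)-u\operatorname{tr}M\big)\Big].$$
With $u_1=\mu_1/\sigma_1$, it follows that
$$F(\theta\mid P_0)=\bar\Phi(u_1)-n^{-1/2}\varphi(u_1)\big(\tfrac13\kappa_3(u_1^2-1)-\operatorname{tr}M\big)+r_n .$$

The same expansion holds at $\theta+n^{-2}$. Compare it with $\alpha=\bar\Phi(z)$, and use $\min_{P_0}\int\varepsilon\,dP_0=-d_{\mathcal X}$. This gives the two inclusions.

Finally, replacing $\theta$ by $\theta+\sigma t/\sqrt n$ replaces $\varepsilon$ by $\varepsilon-t/\sqrt n$. The same calculation gives
$$F(\theta+\sigma t/\sqrt n\mid P_0)=\Phi(t-W)+o(1),\qquad |t|\le2\log n .$$
This proves the expansion of $L_\alpha$. ■

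**Lemma A.6** *Let $(W_\infty,Z_\infty)$ be the Gaussian limit of $(W,Z)$, and let $Q$ be any polynomial of degree at most two. Every limit point of*
$$\frac{\sqrt n}{\varphi(z)}\Big[\Pr\big(W+Q(Z)/\sqrt n\ge z\big)-\bar\Phi(z)\Big]$$
*lies within $\Delta/2$ of $\ \kappa_3(z^2-1)/6+E[Q(Z_\infty)\mid W_\infty=z]$.* ■

**Proof:** Let $U$ be uniform on $[-1/2,1/2]$ and independent of the sample. Put $Y_n=\sqrt n(W-z)+\Delta U$. Esseen's expansions, in the nonlattice and the smoothed lattice cases (Feller (1971), XVI.4, Theorems 1 and 2), give
$$\Pr(Y_n\ge0)=\bar\Phi(z)+\frac{\varphi(z)\kappa_3(z^2-1)}{6\sqrt n}+o(n^{-1/2}).$$
Since $|\Delta U|\le\Delta/2$, it suffices to prove, for every $Q$, that
$$\sqrt n\,\big[\Pr(Y_n+Q(Z)\ge0)-\Pr(Y_n\ge0)\big]\to\varphi(z)\,E[Q(Z_\infty)\mid W_\infty=z]. \tag{A.9}$$

*A local limit.* We follow Stone (1965). Let $k$ be continuous and integrable, with compactly supported Fourier transform $\hat k$. For fixed $\zeta$,
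$$\sqrt n\,E\big[k(Y_n)e^{i\zeta'Z}\big]=\frac{\sqrt n}{2\pi}\int\hat k(t)\,E(e^{it\Delta U})\,e^{-itz\sqrt n}\,E\big(e^{it\sqrt nW+i\zeta'Z}\big)\,dt .$$

The last factor is exponentially small away from the points where $|Ee^{it\varepsilon}|=1$. These are the points $2\pi j/\Delta$ in the lattice case, and only $0$ otherwise. In a small neighbourhood of such a point, at distance $u/\sqrt n$ from it, the factor is $O(e^{-c_3u^2})$ for some $c_3>0$. The nonzero points contribute $o(1)$, because $Ee^{it\Delta U}$ vanishes there. Dominated convergence near $0$ gives the limit
$$\varphi(z)\,E[e^{i\zeta'Z_\infty}\mid W_\infty=z]\int k .$$

Apply this to $k(y)e^{iuy}$, with $k$ everywhere positive, and use Lévy's continuity theorem. It follows that $\sqrt n$ times the law of $(Y_n,Z)$ converges vaguely to the product of $\varphi(z)\,dy$ and the law of $Z_\infty$ given $W_\infty=z$.

The function $1\{y+Q(Z)\ge0\}-1\{y\ge0\}$ is almost everywhere continuous for this limit. Its integral in $y$ is $Q(Z)$, and it vanishes unless $|y|\le|Q(Z)|$. It remains to control large values of $Z$.

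*Tails.* Split the sample into two halves. The sum of the $\varepsilon_i$ over either half has probability $O(n^{-1/2})$ of falling in any given unit interval. It is independent of the other half's contribution to $Z$, whose fourth moment is bounded. Hence
$$E[|Z|^4;\,Y_n\in I]=O(n^{-1/2})$$
uniformly over unit intervals $I$. Summing over dyadic ranges of $|Z|$ gives, for $A\ge1$,
$$\sqrt n\,\Pr\big(|Z|>A,\ |Y_n|\le|Q(Z)|\big)=O(A^{-2}).$$
This proves (A.9). ■

**Proof of Theorem 4.2:** Part i) is contained in Lemma A.5.

In the Gaussian limit, $Z_1$ is independent of $W$. Given $W=z$, both $Z_1'Z_2$ and $Z_1'MZ_1$ have expectation $\operatorname{tr}M$, and $Z_3$ has expectation $\kappa_3z$. Therefore
$$\tfrac16\kappa_3(z^2-1)+E[Q(Z_\infty)\mid W_\infty=z]=-n_0d_{\mathcal X}-\operatorname{tr}M-\tfrac12\kappa_3 .$$
Lemmas A.5 and A.6, with $\gamma\to0$, give ii).

For iii), let $-d$ be the minimum of the support of $\varepsilon$, so that $0<d\le d_{\mathcal X}$. First,
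$$-\operatorname{tr}M=-E(\varepsilon|g|^2)\le(m-1)d .$$
Second, $\Delta-\kappa_3\le2d$. If $\Delta\le d$, this follows from $\kappa_3\ge-d$. If $\Delta>d$, then $\varepsilon$ either equals $-d$ or is at least $\Delta-d>0$, so
$$0\le E[\varepsilon(\varepsilon+d)(\varepsilon+d-\Delta)]=\kappa_3+2d-\Delta .$$
The upper limit in ii) is thus at most $md-n_0d_{\mathcal X}$. This is negative when $n_0>m$. ■

**Proof of Proposition 5.1:** For the distribution of Section 5.1 we have $\theta=0$, $\varepsilon=y$ and $\varepsilon g=-g$. After normalizing $g$,
$$Z_2=-Z_1,\qquad M=-I,\qquad Z_3=\kappa_3=0,\qquad E(\varepsilon^2g)=0 .$$
So $Q$ is the constant $m-1-n_0d_{\mathcal X}$. By Lemma A.5, $L_\alpha>0$ on $A_n$ whenever $\sum_iy_i\ge z\sqrt n-Q+\gamma$.

The numbers $z\sqrt n$, for even $n$, are dense modulo $2$. For infinitely many even $n$ there is therefore an even integer $j$ with
$$\gamma\le j-z\sqrt n+Q\le2\gamma .$$
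Along these $n$, Esseen's lattice expansion gives
$$\Pr\Big(\sum_iy_i\ge j\Big)=\bar\Phi\Big(\frac{j-1}{\sqrt n}\Big)+o(n^{-1/2})\ge\alpha+\frac{\varphi(z)}{\sqrt n}\big(m-n_0d_{\mathcal X}-2\gamma+o(1)\big).$$
We have $d_{\mathcal X}=1$ for $\mathcal X=B$, and $d_{\mathcal X}=3$ for $\mathcal X=3B$. Taking $\gamma$ small proves both assertions. ■
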